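\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}

\title{Whittle Indexability in Egalitarian Processor Sharing Systems with Batch Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Slotted egalitarian processor sharing servers are shown to be Whittle indexable, for the average cost criterion, when jobs arrive in i.i.d.\ batches that are routed whole. This holds at every load, for every capacity in $(0,1)$, every convex strictly increasing holding cost, and every batch size distribution satisfying a moment condition (finite variance, if the cost is linear). The index is strictly increasing and has an explicit expression. The index policy is stable whenever the mean arrival rate is below the total capacity.
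\end{abstract}

\section{Introduction}

Borkar and Pattathil \cite{BP} formulated routing to egalitarian processor sharing servers as a restless bandit \cite{Whittle}; see \cite{NinoReview} for a survey of that field. Their indexability theorem assumes that at most one job arrives in a slot, that the holding cost is linear, and that each server's capacity exceeds twice the total arrival rate. They ask for a weaker condition on the load and for a proof that the index policy is stable without it.

Ayesta, Gupta and Verloop \cite{AGV} treat limited processor sharing with nondecreasing costs, assuming only that the arrival rate is below the total capacity. They give a formula for the index, subject to two monotonicity hypotheses that they check numerically for processor sharing. Their arrivals are also Bernoulli. Their threshold argument needs this, since it uses the fact that the queue cannot pass the first state that refuses arrivals. Batch arrivals are suggested as an extension in their Remark 3.1. Nalavade, Kasbekar and Borkar \cite{NKB} address indexability for bounded batches and linear costs, but in a model where the service offered in a slot does not depend on the queue length and each server can carry the whole load. In other admission problems, batches of variable size are known to destroy the monotonicity of optimal policies \cite{COK}.

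We prove indexability of the egalitarian model with batch arrivals, for convex strictly increasing costs and with no condition on the load (Theorem \ref{thm:main}). The batch size may be unbounded, subject to the moment condition in assumption (A) below. For these costs we also prove the two hypotheses of \cite{AGV} in the processor sharing case, and extend their formula to batches.

There are two obstacles. First, the value function need not be convex, so the argument of \cite{BP} is not available. Second, admitting a batch changes the law of later departures, so arrivals and departures cannot be interchanged. We show that, when the tax makes a state indifferent, the worst failure of convexity occurs at that state. The same failure creates a gap between the values of the two actions on either side, and this gap is larger than all the errors caused by nonconvexity.

Section 2 gives the model and some facts about its departure law. Section 3 constructs candidate solutions of the dynamic programming equation, and section 4 studies their structure. Indexability is proved in section 5 and stability of the index policy in section 6. Section 7 lists open questions. The longest proof is in the Appendix.

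\section{The Model}

There are $I$ servers. The queue length at server $i$ takes values in $\N=\{0,1,2,\dots\}$ and evolves as
\[
X^i_{t+1}=X^i_t-D^i_{t+1}+\nu^i_t\xi_{t+1}.
\]
The batch sizes $\xi_t$ are i.i.d.\ copies of an $\N$-valued random variable $\xi$, with $a_b=\PP(\xi=b)$ and $m=\E\xi$. When $X^i_t=x\ge1$, the number of departures $D^i_{t+1}$ is binomial with parameters $x$ and $q_i/x$. An empty queue has no departures. Given the past, the batch and the departures from the various servers are independent. The controls $\nu^i_t\in\{0,1\}$ (passive, active) are chosen before $\xi_{t+1}$ and the $D^i_{t+1}$ are seen, and exactly one server is active. The aim is to minimize the long run average of $\sum_iF_i(X^i_t)$. The model of \cite{BP} is the case $\xi\in\{0,1\}$, $F_i(x)=C_ix$, $q_i>2m$.

Whittle's relaxation imposes the constraint only on average. With a tax $\lambda$ for passivity, it leaves one problem for each server. Dropping the index $i$, this problem is to minimize
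\begin{equation}\label{cost}
\limsup_{T\uparrow\infty}\frac1T\sum_{t=0}^{T-1}\E\big[F(X_t)+(1-\nu_t)\lambda\big]
\end{equation}
over nonanticipating controls. Throughout, each server satisfies the following.

\medskip
\noindent\textbf{(A)} $0<q<1$ and $m>0$. The cost $F:\N\to[0,\infty)$ is convex and strictly increasing, and $\E[\xi F(x+\xi)]<\infty$ for every $x$.
\medskip

The moment condition implies $\E\xi^2<\infty$, and is equivalent to it for linear $F$. No relation between $m$ and $q$ is assumed.

Let $D_x$ be the number of departures from state $x$, and let $Y_x=x-D_x$. For $x\ge1$, $Y_x$ is binomial with parameters $x$ and $1-q/x$. Thus $Y_x$ increases stochastically with $x$. For $x\ge1$ and integer $y$ put
\[
\pi_x(y)=\E(y-Y_x)^+,\qquad B_x(y)=\pi_x(y)-\pi_{x+1}(y)\ge0 .
\]
Then $\pi_x(y)=0$ for $y\le0$, $\pi_x(x)=q$, and
\begin{align*}
S_x&:=\sum_{y<x}\pi_x(y)=\E\binom{D_x}2=\frac{q^2}2\Big(1-\frac1x\Big),\\
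\bar B_x&:=\sum_{y\le x}B_x(y)=q+S_x-S_{x+1}=q-\frac{q^2}{2x(x+1)} .
\end{align*}

\begin{lemma}\label{lem:bin}
Let $x\ge1$.
\begin{enumerate}
\item[(a)] For $1\le y\le x$, the ratios $\pi_{x+1}(y)/\pi_x(y)$ and $\PP(Y_{x+1}<y)/\PP(Y_x<y)$ are at most $q/(x-y+2)$.
\item[(b)] $\PP(D_x=d+1)\le\frac q{d+1}\PP(D_x=d)$ for $d\ge1$.
\item[(c)] $\pi_x(y-1)\le\pi_{x+1}(y)$ and $B_x(y)\le\PP(Y_x<y)$ for all $y$.
\item[(d)] $\pi_{x'}(w)\le\pi_{x'}(x)\pi_x(w)/q$ for $1\le w\le x<x'$.
\item[(e)] $B_{x+1}(y)\le\frac12B_x(y)$ for $1\le y\le x$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $0\le i\le x$,
\begin{equation}\label{ratio}
\frac{\PP(Y_{x+1}=i)}{\PP(Y_x=i)}=\frac q{x-i+1}\Big(1+\frac1{x-q}\Big)^i\Big(1+\frac1x\Big)^{-x}.
\end{equation}
For $i<x$ the product of the last two factors is at most $1$, because $(1+1/k)^k$ increases with $k$. Summing over $i<y$ gives (a). In (b) the ratio of the two probabilities is $\frac q{d+1}\cdot\frac{x-d}{x-q}$ for $d\le x$.

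Among sums of a fixed number of independent Bernoulli variables with a fixed total mean, the binomial maximizes the expectation of any convex function \cite[Theorem 3]{Hoeffding}. Regard $D_x$ as a sum of $x+1$ such variables, one of them zero, and use the function $d\mapsto(d-x-1+y)^+$. This gives the first claim of (c). The second follows from $\pi_x(y)-\pi_x(y-1)=\PP(Y_x<y)$.

By (\ref{ratio}), $\PP(Y_{x'}=i)/\PP(Y_x=i)$ increases with $i\le x$. Its average under the weights $(w-i)^+\PP(Y_x=i)$ is $\pi_{x'}(w)/\pi_x(w)$. Since $(w-i)^+/(x-i)$ is nonincreasing in $i<x$, this average is at most the one for $w=x$. This is (d).

For $y<x$, (a) gives $B_x(y)\ge2\pi_{x+1}(y)\ge2B_{x+1}(y)$. For $y=x$, (c) and (b) give $B_{x+1}(x)\le\PP(D_{x+1}\ge2)\le\frac12\PP(D_{x+1}\ge1)=\frac12B_x(x)$.
\end{proof}

\section{The dynamic programming equation}

For a function $U$ on $\N$ write
\[
PU(x)=\E U(Y_x),\qquad AU(x)=\E U(x+\xi),\qquad \Gamma_U=PAU-PU,
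\]
and let $\Delta U(x)=U(x+1)-U(x)$ and $\Delta^2U(x)=\Delta U(x)-\Delta U(x-1)$. The dynamic programming equation for (\ref{cost}) is
\begin{equation}\label{DP}
V(x)+\beta=F(x)+\min\big(PAV(x),\ \lambda+PV(x)\big).
\end{equation}
By a \emph{solution} we mean a pair $(V,\beta)$ satisfying (\ref{DP}) with $V$ nondecreasing and $V(0)=0$, as is the case for the value function of \cite{BP}. The active action is strictly better at $x$ when $\Gamma_V(x)<\lambda$, and the passive action when $\Gamma_V(x)>\lambda$. The problem is \emph{Whittle indexable} if the passive set $\{x:\Gamma_V(x)\ge\lambda\}$ decreases from $\N$ to the empty set as $\lambda$ increases from $-\infty$ to $\infty$. The \emph{index} of a state is the tax at which the two actions tie there.

As usual (see, e.g., \cite{BP,Nino}), a candidate for the index of $n$ comes from forcing a threshold policy to be indifferent at $n$. We build the candidate from its increments. Put
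\[
K(x,i)=\PP(Y_x\le i)-\PP(Y_{x+1}\le i)\ge0,\qquad 0\le i\le x ,
\]
so that $\Delta PU=K\Delta U$. Row $x$ of $K$ sums to $1$ for $x\ge1$ and to $1-q$ for $x=0$. So $K$ describes a chain that never moves up and can be killed only at $0$. We have $K(x,0)>0$ and $0<K(x,x)=\PP(D_{x+1}=0)\le e^{-q}$. Since $\sum_{i<y}K(x,i)=B_x(y)$, the mean downward step from $x\ge1$ is $\bar B_x<1$.

For $n\ge0$, let $K_n$ have the rows of $KA$ for $x<n$ and those of $K$ for $x\ge n$. Define
\begin{equation}\label{cand}
\delta_n=\sum_{t\ge0}K_n^t\,\Delta F,\qquad V_n(x)=\sum_{y<x}\delta_n(y),\qquad\lambda_n=\Gamma_{V_n}(n).
\end{equation}

\begin{lemma}\label{lem:cand}
The functions $V_n$ and $AV_n$ are finite, and for all $x$,
\begin{equation}\label{growth}
\delta_n(x)\ge\delta_n(0)+\Delta F(0)\,x,\qquad \Gamma_{V_n}(x)\ge m\,\Delta F(0)\,(x-q).
\end{equation}
There is a constant $\beta_n$ such that
\begin{equation}\label{tie}
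V_n+\beta_n=F+PAV_n\ \text{ on }[0,n],\qquad V_n+\beta_n=F+\lambda_n+PV_n\ \text{ on }[n,\infty).
\end{equation}
\end{lemma}

\begin{proof}
The quantity $\delta_n$ is the expected total of $\Delta F$ along the chain $K_n$ until it is killed. From $y\ge n$, the expected total before the chain enters $[0,n)$ or is killed is at most $(y+1)\Delta F(y)/(1-e^{-q})$. By (A), each excursion from $[0,n)$ therefore has finite expected total. From any state the chain can climb into $[n,\infty)$, jump to $0$ and be killed. So the expected number of visits to the finite set $[0,n)$ is bounded. It follows that $\delta_n(y)\le c\,(y+1)\Delta F(y)$ and $V_n(x)\le c\,xF(x)$ for a constant $c$. By (A), $AV_n$ is finite.

Before it is killed, the chain started at $x$ must reach $0$. Its downward steps have conditional means less than $1$ and must total at least $x$, so this takes at least $x$ steps on average. This gives the first bound in (\ref{growth}). The second follows from
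\[
\Gamma_{V_n}(x)=\sum_{j\ge0}\PP(\xi>j)\,\E\,\delta_n(Y_x+j).
\]
Finally, $\delta_n=\Delta F+K_n\delta_n$ says that $V_n-F-PAV_n$ is constant on $[0,n]$ and that $V_n-F-PV_n$ is constant on $[n,\infty)$. Comparing them at $n$ gives (\ref{tie}).
\end{proof}

\begin{lemma}\label{lem:unique}
Suppose that (\ref{DP}) has a solution $(V,\beta)$ with $AV$ finite and $\Gamma_V(x)\to\infty$. Then this solution is unique, $\beta$ is the optimal value of (\ref{cost}), and every stationary policy attaining the minimum in (\ref{DP}) is optimal.
\end{lemma}

\begin{proof}
Write $P^1=PA$ and $P^0=P$. A minimizing policy has expected cost at most $T\beta+V(X_0)$ over $T$ slots, so its average cost is at most $\beta$. For the reverse bound let $\hat V=\min(V,L)$ for a constant $L$, and put
\[
\epsilon_L=\max_{\nu}\big(\hat V+\beta-F-(1-\nu)\lambda-P^\nu\hat V\big)^+ .
\]
Then $\epsilon_L\to0$ pointwise as $L\uparrow\infty$. By monotonicity,
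\[
\hat V-P^\nu\hat V\le\hat V-P\hat V\le V-PV\le F+\lambda-\beta,
\]
so $\epsilon_L\le|\lambda|$. As $\hat V$ is bounded, the cost of any control is at least $\beta-\limsup_T\frac1T\sum_{t<T}\E\epsilon_L(X_t)$. If that cost is finite, the time averaged laws of $X_t$ are tight, because $F(x)\to\infty$. The last term then vanishes as $L\uparrow\infty$.

For uniqueness, consider first a function $H$ with $H-PH$ bounded. For $x\ge1$,
\[
(H-PH)(x)=\sum_{i=0}^{x-1}\PP(D_x>i)\,\Delta H(x-1-i).
\]
The coefficients sum to $q$, and the first is at least $q-q^2/2>q/2$. Hence $\Delta H$ is bounded.

Next, let $v$ be a stationary policy that is passive outside a finite set. Its queue has drift $-q$ outside that set. It can reach $0$ from anywhere, by climbing to a passive state and emptying. So $\tau=\min\{t\ge1:X_t=0\}$ has finite mean from every state. The increments of $H(X_t)$ have bounded conditional absolute means, and optional stopping gives
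\begin{equation}\label{stop}
\E_x\sum_{t<\tau}(P^vH-H)(X_t)=H(0)-H(x).
\end{equation}

Now let $(V',\beta')$ be another solution and take $H=V'-V$. Since $\Gamma_V,\Gamma_{V'}\ge0$, (\ref{DP}) shows that $H-PH$ is bounded. So $\Gamma_{V'}-\Gamma_V$ is bounded, and both solutions have minimizing policies that are passive outside a finite set. Under the policy for $V$ we have $P^vH-H\ge\beta'-\beta$, and under the policy for $V'$ the reverse inequality holds. Equation (\ref{stop}) with $x=0$ gives $\beta'=\beta$. With general $x$ it then gives $H=0$.
\end{proof}

\section{Structural properties of the value function}

To a function $U$ we attach
\[
\delta=\Delta U,\quad \sigma=\Delta^2U,\quad f=U-PU,\quad u=\Delta f,\quad \Pi_x=\sum_{y=1}^{x-1}\pi_x(y)\sigma(y),
\]
adding $U$ as a subscript when needed. Sums involving $\sigma$ always start at $1$. For $x\ge1$ and $0\le i\le x$, Taylor's formula reads
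\begin{equation}\label{taylor}
U(i)=U(x)-(x-i)\delta(x-1)+\sum_{y<x}(y-i)^+\sigma(y).
\end{equation}
Taking $i=Y_x$ gives, for $x\ge1$,
\begin{equation}\label{fu}
f(x)=q\delta(x-1)-\Pi_x,\qquad u(x)=q\sigma(x)+\Pi_x-\Pi_{x+1}=\sum_{y\le x}B_x(y)\sigma(y).
\end{equation}

\begin{lemma}\label{lem:second}
For $x\ge2$ we have $\Delta^2PU(x)=\sum_{y\le x}M_x(y)\sigma(y)$, where the weights $M_x(y)$ are nonnegative, do not depend on $U$, and have sum less than $1$.
\end{lemma}

\begin{proof}
We have $\Delta^2PU(x)=\sigma(x)-u(x)+u(x-1)$. By (\ref{fu}), $M_x(x)=1-B_x(x)>0$, and $M_x(y)=B_{x-1}(y)-B_x(y)\ge0$ for $y<x$ by Lemma \ref{lem:bin}(e). The sum is $1-\bar B_x+\bar B_{x-1}<1$.
\end{proof}

The next lemma replaces convexity of the value function.

\begin{lemma}\label{lem:max}
Take $U=V_n$. Either $V_n$ is convex, or $n\ge2$, $N:=-\sigma(n)>0$, and $\sigma(y)\ge-N$ for all $y\ge1$.
\end{lemma}

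\begin{proof}
By (\ref{growth}), $\sigma(1)>0$. Let $N=\max(0,-\sigma(1),\dots,-\sigma(n))$. For $y>\max(n,1)$, (\ref{tie}) gives
\begin{equation}\label{passive2}
\sigma(y)=\Delta^2F(y)+\sum_{w\le y}M_y(w)\sigma(w).
\end{equation}
By induction, $\sigma\ge-N$ everywhere. Suppose $N>0$. For $2\le y<n$, (\ref{tie}) and Lemma \ref{lem:second} applied to $AV_n$ give $\sigma(y)\ge\Delta^2PAV_n(y)>-N$. So the value $-N$ is attained at $n$.
\end{proof}

\noindent\textbf{Remark 1:} The second case does occur. Let $F(x)=x$ and $n=2$. The downward steps of the chain $K_2$ on its way from $1$ to $0$ total at least one plus the first batch, so $\sigma(1)\ge1+m$. Also $1=u(2)=B_2(1)\sigma(1)+B_2(2)\sigma(2)$, where $B_2(1)=q^2/4-q^3/27$. Thus $\sigma(2)<0$ once $(1+m)B_2(1)>1$.

\medskip
For $x\ge1$, call $Z$ an \emph{undershoot below $x$} if its law is a mixture, over $x'>x$, of the conditional laws of $x-Y_{x'}$ given $Y_{x'}\le x$. A passive queue started above $x$ first enters $[0,x]$ at $x-Z$ for such a $Z$.

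\begin{lemma}\label{lem:under}
Let $U$ satisfy $\sigma\ge-N$ with $N\ge0$, and let $Z$ be an undershoot below $x$. Then $\E Z\le q$, and the following hold.
\begin{enumerate}
\item[(i)] $\E U(x-Z)-U(x)\le-\frac{\E Z}qf(x)+\frac N6\big(1-\frac1x\big)$.
\item[(ii)] If $\delta(x-1)\le N/6$, then $\E U(x-Z)-U(x)\ge-N/3$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:bin}(b), $\PP(Z=i+1)\le\frac q{i+2}\PP(Z=i)$ for $i\ge0$. In particular $\PP(Z=1)\le1/3$. Comparing likelihood ratios, $Z$ is stochastically smaller than the geometric law with ratio $q/2$, whose mean is at most $q$. It is also stochastically smaller than the law with weights $1/((e-1)(i+1)!)$, so
\begin{equation}\label{third}
\E\Big[\frac Z6+\binom Z2\Big]\le\frac{1/6+e/2-1}{e-1}<\frac13 .
\end{equation}

Put $g(w)=\E(w-x+Z)^+$. Then $\sum_{w<x}g(w)=\E\binom Z2$, and $g(w)\le\pi_x(w)\E Z/q$ for $w<x$ by Lemma \ref{lem:bin}(d). By (\ref{taylor}) and (\ref{fu}),
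\begin{align*}
\E U(x-Z)-U(x)&=-\delta(x-1)\,\E Z+\sum_{w<x}g(w)\sigma(w)\\
&=-\frac{\E Z}qf(x)-\sum_{w<x}\Big(\frac{\E Z}q\pi_x(w)-g(w)\Big)\sigma(w).
\end{align*}
The first line and (\ref{third}) give (ii). In the second line, the last term together with its sign is at most $N\,\E[sZ-\binom Z2]$, where $s=S_x/q\le\frac12(1-\frac1x)$. Since $s\le\frac12$, we have $sZ-\binom Z2\le s\mathbf 1\{Z=1\}$. This gives (i).
\end{proof}

\begin{lemma}\label{lem:threshold}
For every $n\ge0$, we have $\Gamma_{V_n}(x)<\lambda_n$ for $x<n$ and $\Gamma_{V_n}(x)>\lambda_n$ for $x>n$.
\end{lemma}

The proof is in the Appendix. By (\ref{tie}), the lemma implies that $(V_n,\beta_n)$ solves (\ref{DP}) at $\lambda=\lambda_n$, with a threshold policy as minimizer.

\section{Whittle indexability}

\begin{theorem}\label{thm:main}
Assume (A). For every real $\lambda$, equation (\ref{DP}) has a unique solution, and its $\beta$ is the optimal average cost. The numbers
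\begin{equation}\label{index}
W(n):=\lambda_n=\sum_{j\ge0}\PP(\xi>j)\,\E\,\delta_n(Y_n+j),\qquad n\ge0,
\end{equation}
increase strictly to infinity. In state $x$, the active action is strictly better if $\lambda>W(x)$, the passive action is strictly better if $\lambda<W(x)$, and they tie if $\lambda=W(x)$. Hence the problem is Whittle indexable, with index $W$.
\end{theorem}

\begin{proof}
Extend $(V_s,\beta_s,\lambda_s)$ from integer $s\ge0$ to real $s\ge0$ by linear interpolation. For $s<0$ set it equal to $(V_0,\beta_0+s,\lambda_0+s)$.

By (\ref{tie}), the triples for $n$ and $n+1$ both satisfy the active equation on $[0,n]$ and the passive equation on $[n+1,\infty)$. So does the triple for $s\in(n,n+1)$. For such $s$, Lemma \ref{lem:threshold} shows that $\Gamma_{V_s}-\lambda_s$ is negative on $[0,n]$ and positive elsewhere. For $s<0$ the passive equation holds everywhere and $\Gamma_{V_s}-\lambda_s>0$. Thus $(V_s,\beta_s)$ solves (\ref{DP}) at $\lambda=\lambda_s$ for every real $s$. By (\ref{growth}), Lemma \ref{lem:unique} applies to it.

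By uniqueness, $\lambda_s$ determines the signs of $\Gamma_{V_s}-\lambda_s$. These signs distinguish the sets $(-\infty,0)$, $\{0\}$, $(0,1)$, $\{1\},\dots$ of parameters $s$. In particular $\lambda_n\ne\lambda_{n+1}$, and so $s\mapsto\lambda_s$ is injective. It is continuous and increasing for $s<0$, so it is strictly increasing everywhere. By (\ref{growth}), $\lambda_n\ge m\Delta F(0)(n-q)\to\infty$. Every real $\lambda$ is therefore some $\lambda_s$, and the signs found above are those claimed.
\end{proof}

For $k\ge-1$, let `threshold $k$' be the policy that is active exactly on $[0,k]$. Let $\bar F_k$ be its stationary mean holding cost and $\psi_k$ its stationary probability of being passive.

\begin{corollary}\label{cor}
Under (A), for all $n\ge0$,
\[
\psi_n<\psi_{n-1}\qquad\text{and}\qquad W(n)=\frac{\bar F_n-\bar F_{n-1}}{\psi_{n-1}-\psi_n}.
\]
\end{corollary}

\begin{proof}
Thresholds $n-1$ and $n$ are both optimal at $\lambda_n$, so
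\[
\beta_n=\bar F_{n-1}+\lambda_n\psi_{n-1}=\bar F_n+\lambda_n\psi_n .
\]
It remains to prove the strict inequality. Take $s\in(n-1,n)$. Threshold $n-1$ is optimal at $\lambda_s$, so $\beta_s-\beta_n=(\lambda_s-\lambda_n)\psi_{n-1}$. Let $v$ be threshold $n$ and $H=V_s-V_n$. Then $H-PH$ is bounded and
\[
P^vH-H=(\lambda_s-\lambda_n)\big(\psi_{n-1}-(1-v)\big)+\big(\Gamma_{V_s}(n)-\lambda_s\big)\mathbf 1_{\{n\}} .
\]
By (\ref{stop}) with $x=0$, this has stationary mean zero under $v$. The last term has positive stationary mean, since the queue can climb above $n$ and then fall to $n$. As $\lambda_s<\lambda_n$, we get $\psi_{n-1}>\psi_n$.
\end{proof}

For Bernoulli arrivals this is the formula of \cite[Proposition 3]{AGV}, up to their sign convention and blocking cost. It is derived there assuming strict monotonicity of $\psi_n$ and monotonicity of the ratio. Both now hold for egalitarian processor sharing under (A).

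To compute $W(n)$ from (\ref{index}), iterate $\delta\leftarrow\Delta F+K_n\delta$ from $\delta=0$. The iterates increase to $\delta_n$. If $\xi\le b$, the values needed are $\delta_n(0),\dots,\delta_n(n+b-1)$, and these solve a single linear system with $n+b$ unknowns.

\section{Stability of the index policy}

The index policy activates a server with the least value of $W_i(X^i_t)$. Ties are broken in a fixed order.

\begin{theorem}
Suppose that every server satisfies (A) and that $m<Q:=\sum_iq_i$. Under the index policy there is a finite set of states to which the system returns in finite mean time from every initial state. If $a_0>0$, this set can be taken to consist of the empty state alone.
\end{theorem}

If $m>Q$, the mean number of jobs grows linearly under every policy. The link between stability and divergence of the indices is noted in \cite{AGV} for first come first served queues. The Lyapunov function below is a variant of the quadratic one of \cite{TE}.

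\begin{proof}
Each $W_i$ increases to infinity. So we can choose $w_0<w_1<\cdots\uparrow\infty$ such that each interval $(w_k,w_{k+1}]$ contains a value of every $W_i$. Let $\phi_i(y)=\#\{k:w_k<W_i(y)\}$. Then $\phi_i(y)\to\infty$, the increments of $\phi_i$ are $0$ or $1$, and the active server minimizes $\phi_i(x_i)$.

Put $\Phi(x)=\sum_i\sum_{y=1}^{x_i}\phi_i(y)$. Changing $x_i$ by an integer $j$ changes $\Phi$ by at most $j\phi_i(x_i)+j^2$. Batches and departures have bounded second moments. Hence, for a constant $c$,
\begin{align*}
\E[\Phi(X_{t+1})-\Phi(X_t)\mid X_t=x]&\le m\min_i\phi_i(x_i)-\sum_iq_i\phi_i(x_i)+c\\
&\le-\Big(1-\frac mQ\Big)\sum_iq_i\phi_i(x_i)+c .
\end{align*}
This is bounded above, and is at most $-1$ outside a finite set. By Foster's criterion \cite[Chapter 11]{MT}, the return time to that set has finite mean from every state. If $a_0>0$, the empty state can be reached in one step from each state of that set, which gives the last claim.
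\end{proof}

\section{Conclusions and Future Work}

Under (A), average cost indexability of egalitarian processor sharing needs neither single arrivals nor any restriction on the load, and it survives the loss of convexity of the value function. We have not treated discounted costs or nonconvex holding costs. For the index policy we have proved stability only. Bounds on its cost relative to the optimum under batch arrivals would be of interest.

\section{Appendix}

\noindent\textbf{Proof of Lemma \ref{lem:threshold}:}

\medskip
Write $V,\beta,\lambda,\Gamma$ for $V_n,\beta_n,\lambda_n,\Gamma_{V_n}$. The symbols $\delta,\sigma,f,u,\Pi$ refer to $V$ unless a subscript says otherwise. For $b\ge0$ let $\Gamma^b_U(x)=\E[U(Y_x+b)-U(Y_x)]$ and $\Gamma^b=\Gamma^b_V$. Then $\Gamma=\sum_{b\ge1}a_b\Gamma^b$, and
\begin{equation}\label{inc}
\Gamma^b_U(x+1)-\Gamma^b_U(x)=\sum_iK(x,i)\big(\delta_U(i+b)-\delta_U(i)\big).
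\end{equation}
For $U=V$ and $b\ge1$, the term $i=0$ is positive by (\ref{growth}). So $\Gamma(0)<\Gamma(1)$ always. If $V$ is convex, then $\Gamma$ is strictly increasing and the lemma follows. By Lemma \ref{lem:max} we may therefore assume that
\[
n\ge2,\qquad\sigma(n)=-N<0,\qquad\tilde\sigma:=\sigma+N\ge0 .
\]
By (\ref{tie}),
\begin{equation}\label{fform}
f=F-\beta+\Gamma\ \text{ on }[0,n],\qquad f=F-\beta+\lambda\ \text{ on }[n,\infty).
\end{equation}
In particular $u(z)=\Delta F(z)>0$ for $z\ge n$. We shall also use
\begin{equation}\label{six}
6(n-2)\le n(n-1),
\end{equation}
which holds for integers because $(n-3)(n-4)\ge0$.

\subsection*{States below $n$}

By (\ref{fform}) and Lemma \ref{lem:second},
\[
\Delta^2F(n)+\Gamma(n-1)-\lambda=\Delta^2f(n)=-N-\Delta^2PV(n)<0 .
\]
So $\Gamma(n-1)<\lambda$. Since $\Gamma(0)<\Gamma(1)$, it is enough to prove $\Gamma(x)<\Gamma(n-1)$ for $1\le x\le n-2$.

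Suppose this fails, so that $n\ge3$, and let $x$ be the largest state at which it fails. Put
\[
\eta=\Gamma(x)-\Gamma(n-1)\ge0,\qquad d=n-1-x,\qquad\bar f=f(n-1).
\]
We will show that
\begin{equation}\label{goal1}
\Gamma^b(n-1)-\Gamma^b(x)>-\eta\qquad\text{for every }b\ge1 .
\end{equation}
Summing with the weights $a_b$ then gives $-\eta>-(1-a_0)\eta$, a contradiction.

\medskip
\noindent\emph{Step 1: consequences of $\sigma(n)=-N$.} By (\ref{fu}) and $\Pi_{n+1}\ge-NS_{n+1}$,
\begin{align}
\sum_{y<n}B_n(y)\tilde\sigma(y)&=u(n)+N\bar B_n\ge N\bar B_n,\label{k1}\\
\Pi_n=u(n)+qN+\Pi_{n+1}&\ge N(q-S_{n+1})>qN/2 .\label{k2}
\end{align}
By Lemma \ref{lem:bin}(e) and (\ref{k1}),
\[
u(n-1)+N\bar B_{n-1}=\sum_{y<n}B_{n-1}(y)\tilde\sigma(y)\ge2N\bar B_n .
\]
Since $\bar B_{n-1}\le\bar B_n$ and $n\ge3$, this gives
\begin{equation}\label{k3}
u(n-1)\ge N\bar B_n\ge\tfrac{23}{24}\,qN .
\end{equation}

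\medskip
\noindent\emph{Step 2: the increments of $PV$.} Let $r(z)=\Delta PV(z)=\delta(z)-u(z)$ and $\tilde\Pi_z=\Pi_z+NS_z\ge0$. By (\ref{fu}),
\[
r(z)=\frac{f(z)}q+\Big(\frac1q-1\Big)u(z)+\frac{\Pi_{z+1}}q .
\]
We have $u(z)\ge0$ for $z\ge n-1$, and $f(z)\ge\bar f+u(n-1)$ for $z\ge n$. Using (\ref{k2}), (\ref{k3}) and $S_{z+1}\le q/2$,
\begin{equation}\label{top}
r(n-1)\ge\frac{\bar f+\Pi_n}q\ge\frac{\bar f}q+\frac N2,\qquad
r(z)\ge\frac{\bar f}q+\frac{11}{24}N+\tilde\Pi_{z+1}\quad(z\ge n).
\end{equation}

For an upper bound, let $Z$ have the law of $z-Y_{z+1}$ given $Y_{z+1}\le z$, and let $\theta=\E Z/q\in[0,1]$. Since $q=\PP(D_{z+1}\ge1)(1+\E Z)$,
\[
V(z+1)-\E V(z-Z)=\Big(\frac1q+\theta\Big)f(z+1).
\]
Lemma \ref{lem:under}(i) then gives, for $z\ge1$,
\[
r(z)\le\Big(\frac1q-1+\theta\Big)f(z+1)+(1-\theta)f(z)+\frac N6\Big(1-\frac1z\Big).
\]
Both coefficients are nonnegative. By (\ref{fform}) and the choice of $x$, we have $f\le\bar f$ on $(x,n-1]$ and $f(x)\le\bar f+\eta$. Hence
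\begin{equation}\label{bottom}
r(z)\le\frac{\bar f}q+\frac N6\Big(1-\frac1z\Big)+\eta\,\mathbf 1\{z=x\},\qquad x\le z\le n-2 .
\end{equation}

To pass from $r$ to $\Gamma^b$, write for $y\ge1$
\begin{equation}\label{comm}
\Gamma^b(y)=\sum_{z=y}^{y+b-1}r(z)-R_b(y),\qquad R_b(y):=\E V(Y_{y+b})-\E V(Y_y+b).
\end{equation}
By (\ref{taylor}) at $y+b$,
\[
R_b(y)=\sum_{w<y+b}\big[\pi_{y+b}(w)-\pi_y(w-b)\big]\sigma(w).
\]
By Lemma \ref{lem:bin}(c) these weights lie in $[0,\pi_{y+b}(w)]$. They sum to $S_{y+b}-S_y$. Therefore
\begin{equation}\label{commbound}
0\le R_b(y)+N(S_{y+b}-S_y)\le\tilde\Pi_{y+b}.
\end{equation}

\medskip
\noindent\emph{Step 3: proof of (\ref{goal1}) for $b\ge2$.} Apply (\ref{comm}) at $n-1$ and at $x$, and cancel the common terms of the two sums. In each sum $k=\min(b,d)$ terms remain. Those of the first sum have $z\ge n-1$ and include $z=n+b-2\ge n$. Those of the second have $x\le z\le x+k-1\le n-2$. By (\ref{top}) and (\ref{bottom}), the difference of the sums is at least
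\[
kN\Big(\frac{11}{24}-\frac16\Big)+\tilde\Pi_{n+b-1}-\eta .
\]
The increments of $S$ lie in $[0,\frac14]$, so the same cancellation gives
\[
(S_{x+b}-S_x)-(S_{n-1+b}-S_{n-1})\le k/4 .
\]
By (\ref{commbound}), $R_b(n-1)-R_b(x)\le\tilde\Pi_{n+b-1}+kN/4$. Altogether,
\[
\Gamma^b(n-1)-\Gamma^b(x)\ge kN/24-\eta>-\eta .
\]

\medskip
\noindent\emph{Step 4: proof of (\ref{goal1}) for $b=1$.} Here
\[
G:=\Gamma^1(n-1)-\Gamma^1(x)=\sum_{y<n}\Lambda(y)\sigma(y),\qquad\Lambda(y)=\PP(Y_x<y)-\PP(Y_{n-1}<y),
\]
and $\sum_{y<n}\Lambda(y)=d$. We claim that
\begin{equation}\label{claim}
B_n(y)\le\pi_{n-1}(y-1)+\frac{\Lambda(y)}{3d},\qquad1\le y<n .
\end{equation}
For $y\le x$, Lemma \ref{lem:bin}(a),(c) give
\[
B_n(y)\le\PP(Y_n<y)\le\tfrac13\PP(Y_{n-1}<y),\qquad\Lambda(y)\ge(2^d-1)\PP(Y_{n-1}<y),
\]
and $2^d-1\ge d$. For $x<y<n$, we have $\Lambda(y)\ge\PP(D_{n-1}=0)\ge1/4$, because $n-1\ge2$. The numbers $\pi_n(w)-\pi_{n-1}(w-1)$, $w<n$, are nonnegative and sum to $S_n-S_{n-1}$. So by (\ref{six}),
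\[
B_n(y)-\pi_{n-1}(y-1)\le S_n-S_{n-1}\le\frac1{2n(n-1)}\le\frac1{12d}.
\]
This proves (\ref{claim}).

Multiply (\ref{claim}) by $\tilde\sigma(y)$, sum over $y<n$, and use (\ref{k1}). Since $\bar B_n-S_{n-1}\ge q-S_{n+1}$, we get
\[
\sum_{y<n}\pi_{n-1}(y-1)\sigma(y)\ge N(q-S_{n+1})-\frac G{3d}-\frac N3 .
\]
The left side is $\Pi_n-R_1(n-1)$. By (\ref{comm}), (\ref{top}) and (\ref{k2}),
\begin{align*}
\Gamma^1(n-1)&\ge\frac{\bar f}q+\Big(\frac1q-1\Big)\Pi_n+\big(\Pi_n-R_1(n-1)\big)\\
&\ge\frac{\bar f}q+\frac{N(q-S_{n+1})}q-\frac G{3d}-\frac N3\ >\ \frac{\bar f}q+\frac N6-\frac G{3d}.
\end{align*}
Also $-R_1(x)\le N/(6x)$. For $x\ge2$ this follows from (\ref{commbound}) and $S_{x+1}-S_x\le1/(2x(x+1))$. For $x=1$ it holds because $R_1(1)=\pi_2(1)\sigma(1)>0$. So (\ref{bottom}) gives $\Gamma^1(x)\le\bar f/q+N/6+\eta$. Subtracting, $(1+\frac1{3d})G>-\eta$. As $\eta\ge0$, this implies $G>-\eta$ and completes the proof of (\ref{goal1}).

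\subsection*{States above $n$}

Fix $x>n$. For $b\ge0$ define the linear functional
\[
T_b[U]=\E\big[U(Y_x+b)-2U(Y_n+b)+U(Y_{n-1}+b)\big]-PU(x)+PU(n+1).
\]
The active equations at $n-1$ and $n$ and the passive equation at $n+1$ give
\[
\Gamma(x)-\lambda=\Delta^2F(n)+N+\sum_{b\ge0}a_bT_b[V].
\]
So it is enough to prove that $T_b[V]>-N$ for every $b$. Note that
\[
T_b[U]=\Gamma^b_U(x)-\Gamma^b_U(n+1)+\sum_{y\le n}M_n(y)\sigma_U(y+b).
\]
By Lemma \ref{lem:second}, this settles the cases $b=0$ and $x=n+1$. With (\ref{inc}), it also shows that $T_b[U]\ge0$ for convex $U$. From now on, $b\ge1$ and $x\ge n+2$.

\medskip
\noindent\emph{Step 5: removing a convex part.} Let $t=u(n)/(u(n)+N\bar B_n)\in(0,1)$. Define $\sigma_U=t\tilde\sigma$ on $[1,n]$, and for $y>n$ define $\sigma_U(y)$ recursively by equation (\ref{passive2}) with $\sigma_U$ in place of $\sigma$. This determines a convex function $U$ up to an affine term. Let $h=(V-U)/N$.

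On $[1,n]$ we have $\sigma_h=(1-t)\tilde\sigma/N-1\ge-1$. For $y>n$ we have $\sigma_h(y)=\sum_{w\le y}M_y(w)\sigma_h(w)$. So $\sigma_h\ge-1$ everywhere, and $\Delta^2f_h(y)=0$ for $y>n$. By (\ref{fu}) and the choice of $t$, $u_h(n)=0$. Hence $f_h$ is constant on $[n,\infty)$. Adding $y\mapsto cy$ to $h$ adds $cq$ to this constant, so we can choose the affine term to make
\[
Ph=h\quad\text{on }[n,\infty).
\]
Since $T_b[U]\ge0$, it remains to prove that $T_b[h]>-1$.

\medskip
\noindent\emph{Step 6: the oscillation of $h$.} Let $n\le y<y'$. Running a passive queue from $y'$ until it enters $[0,y]$ gives $h(y')=\E h(y-Z)$ for an undershoot $Z$ below $y$. By Lemma \ref{lem:under}(i), $h(y')-h(y)\le1/6$. In particular $\delta_h\le1/6$ on $[n,\infty)$. If $y\ge n+1$, Lemma \ref{lem:under}(ii) then gives $h(y')-h(y)\ge-1/3$. So $h^*(y):=h(\max(y,n+1))-h(n+1)$ satisfies
\begin{equation}\label{osc}
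-\tfrac13\le h^*(y')-h^*(y)\le\tfrac16\qquad\text{for all }0\le y\le y'.
\end{equation}

By (\ref{taylor}) at $n+1$, for all $i\ge0$,
\[
h(i)=h(n+1)+h^*(i)-\delta_h(n)(n+1-i)^++\sum_{w\le n}(w-i)^+\sigma_h(w).
\]
Let $\kappa(w)=\pi_x(w)-2\pi_n(w)+\pi_{n-1}(w)$. This is nonnegative for $w<n$ by Lemma \ref{lem:bin}(a), and $\kappa(n)=1-q+\pi_x(n)\ge0$. Using $\delta_h(n)\le1/6$ and $\sigma_h\ge-1$, we obtain
\begin{align}
T_b[h]\ge\ &\E\big[h^*(Y_x+b)-2h^*(Y_n+b)+h^*(Y_{n-1}+b)\big]-h^*(x)\nonumber\\
&-\tfrac16\kappa(n+1-b)-\sum_{w\le n-b}\kappa(w).\label{Tb}
\end{align}
Since $x\ge n+2$, two applications of Lemma \ref{lem:bin}(a) give
\begin{equation}\label{tail}
\pi_x(n)\le\frac16,\qquad\sum_{w<n}\pi_x(w)\le\frac{S_n}{12}\le\frac{q^2}{24}.
\end{equation}

\medskip
\noindent\emph{Step 7: the case $b=1$.} Here $h^*(Y_n+1)=h^*(Y_{n-1}+1)=0$. By (\ref{osc}), the first line on the right of (\ref{Tb}) is at least $-1/3$. By (\ref{six}),
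\[
2S_n-S_{n-1}=\frac{q^2}2\Big(1-\frac{n-2}{n(n-1)}\Big)\ge\frac5{12}q^2 .
\]
So (\ref{tail}) gives $\sum_{w<n}\kappa(w)\le\frac{q^2}{24}-2S_n+S_{n-1}+q\le q-\frac38q^2$, and
\[
\frac16\kappa(n)+\sum_{w<n}\kappa(w)\le\frac7{36}+\frac56q-\frac38q^2\le\frac{47}{72}<\frac23 .
\]
The middle inequality holds because the quadratic increases on $[0,1]$. Thus $T_1[h]>-1$.

\medskip
\noindent\emph{Step 8: the case $b\ge2$.} We split the right side of (\ref{Tb}) into four parts. Since $Y_x$ is stochastically larger than $Y_n$, (\ref{osc}) bounds the first two:
\[
\E\big[h^*(Y_x+b)-h^*(Y_n+b)\big]\ge-\tfrac13,\qquad-h^*(x)\ge-\tfrac16 .
\]
For the third, let $j=n+1-b$. The function $\frac16(y-n-1)^+-h^*(y)$ is nondecreasing, so
\begin{align*}
\E\big[h^*(Y_n+b)-h^*(Y_{n-1}+b)\big]&\le\tfrac16\,\E\big[(Y_n-j)^+-(Y_{n-1}-j)^+\big]\\
&=\tfrac16\big(1+\pi_n(j)-\pi_{n-1}(j)\big)\le\tfrac16\big(1-\kappa(j)\big).
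\end{align*}
This term and $\frac16\kappa(j)$ therefore add up to at most $1/6$.

For the fourth, use $S_{n-1}\le S_n=\E\binom{D_n}2$ and $\sum_{w\le n-2}\pi_n(w)=\E\binom{(D_n-1)^+}2$. For $i\ge1$ we have $\binom i2-2\binom{i-1}2=\frac12(i-1)(4-i)\le\mathbf 1\{i\in\{2,3\}\}$. With $p_i=\PP(D_n=i)$ and (\ref{tail}), this gives
\[
\sum_{w\le n-2}\kappa(w)\le p_2+p_3+\tfrac1{24}.
\]
By Lemma \ref{lem:bin}(b), $p_1\ge2p_2$ and $p_2\ge3p_3$. Hence
\[
1\ge p_1+2p_2+3p_3\ge4p_2+3p_3\ge\tfrac{15}4(p_2+p_3),
\]
and $\sum_{w\le n-b}\kappa(w)\le\frac4{15}+\frac1{24}<\frac13$. Adding the four parts,
\[
T_b[h]>-\tfrac13-\tfrac16-\tfrac16-\tfrac13=-1 .
\]
So $\Gamma(x)>\lambda$ for all $x>n$, and the lemma is proved. \hfill$\Box$

\end{document}
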